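# Nearly Instance-optimal Regret for Dueling Bandits at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the regret of dueling bandits against a von Neumann winner depends on the preference matrix $P$. Up to polylogarithmic factors, it is governed by one concave program over lotteries,
$$\Gamma_T(P)=\max_x\Big\{\sqrt T\sum_k\sqrt{x_k(1-x_k)}-T\max_k(Px)_k\Big\}.$$
We give an algorithm whose only parameters are the horizon $T$ and a confidence level. For every $P$, with high probability, its regret is $\tilde O(\Gamma_T(P))$, and no action beats the lottery it plays in round $t$ by more than $\tilde O(\Gamma_t(P)/t)$. Conversely, if all win probabilities lie in $[1/4,3/4]$ and $T$ is at least the number of actions, every algorithm has regret $\Omega(\Gamma_T(P))$ in a local minimax sense. Neither result assumes a unique, sparse or well-conditioned winner. Both extend to the duality gaps of general zero-sum matrix games with observed actions.

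**Keywords:** dueling bandits, instance optimality, zero-sum games, last-iterate convergence.

## 1. Introduction

In a dueling bandit problem (Yue et al., 2012), a learner repeatedly picks two of $K$ actions and sees which one wins a noisy comparison. Preferences may be cyclic, so a best action need not exist. There is, however, always a lottery that no action beats on average. Dudík et al. (2015) call it a *von Neumann winner* and obtain regret $\tilde O(\sqrt{KT})$ against it in $T$ rounds.

Many instances are easier than this. Balsubramani, Karnin, Schapire and Zoghi (2016) showed that a unique winner with $s$ actions in its support allows regret $\tilde O(\sqrt{sT}+C(P))$. Their constant $C(P)$ involves inverse fourth powers of the smallest gap, the smallest weight of the winner, and a singular value. They asked whether their restrictions on the matrix can be lifted. Ito et al. (2025) removed uniqueness and improved the additive term, for the weaker notion of pseudo-regret.

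These results describe some easy instances, but they do not say how hard a given instance is. For ordinary stochastic bandits, that question is answered at all horizons, up to logarithmic factors, by a truncated sum of inverse gaps. We give the corresponding answer for arbitrary preferences.

- **Upper bound.** One algorithm, using $O(K)$ operations per round, has regret $\tilde O(\Gamma_T(P))$ on every preference matrix (Theorem 1). Each lottery it plays is close to unbeatable, so the bound does not depend on errors in different rounds cancelling.
- **Lower bound.** For every $P$ with win probabilities in $[1/4,3/4]$ and every $T\ge K$, the local minimax regret at $P$ is $\Omega(\Gamma_T(P))$. An algorithm that must certify its own regret faces this bound at $P$ itself (Theorem 2).
- **Consequences.** Up to logarithmic factors, $C(P)$ can be replaced by the sum of the inverse gaps of the actions outside the support (Corollary 3). Even this can be far from the truth, because gaps should be measured against the most favorable *approximate* winner (Lemma 5). In Example 6 the regret is $\tilde O((KT)^{1/3})$, while the bounds cited above give nothing better than $\sqrt{KT}$.

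Theorem 12 treats general zero-sum games with observed actions. For these, the per-round guarantee of Zhang (2026) has the worst-case rate $\tilde O(\sqrt{K/t})$. Ours recovers that rate and adapts to the game.

## 2. Dueling Bandits and Local Regret

Let $K\ge2$. A *preference matrix* is a skew-symmetric $P\in[-1,1]^{K\times K}$. In round $t$ the learner chooses a distribution over pairs and draws $(I_t,J_t)$ from it. It observes an independent outcome in $\{-1,1\}$ with mean $P_{I_tJ_t}$. Let $x_t$ be the average of the two marginals of the chosen distribution.

A *lottery* is a probability vector on the actions. Its *gap* and its *spread* are
$$\operatorname{gap}_P(x)=\max_k(Px)_k,\qquad \Phi(x)=\sum_k\sqrt{x_k(1-x_k)}.$$
Since $x^\top Px=0$, the gap is nonnegative. The von Neumann winners are the lotteries of gap zero. By Cauchy–Schwarz, a lottery supported on $s$ actions has spread at most $\sqrt{s-1}$. For real $T>0$, set
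$$\Gamma_T(P)=\max_x\big\{\sqrt T\,\Phi(x)-T\operatorname{gap}_P(x)\big\}.\tag{1}$$

We use two regrets:
$$R_T=\max_k\sum_{t\le T}\frac{P_{kI_t}+P_{kJ_t}}2,\qquad \bar R_T=\sum_{t\le T}\operatorname{gap}_P(x_t).$$
The first is that of Dudík et al. and Balsubramani et al. The second lets the competing action change in every round.

No positive lower bound can hold for all algorithms at every single matrix. For example, at $P=0$ both regrets vanish. We therefore charge an algorithm for its behavior near $P$ as well. Write $\|\cdot\|$ for the largest absolute entry. For $R\in\{R_T,\bar R_T\}$, the *local regret* of an algorithm at $P$ is
$$\operatorname{Loc}(P)=\sup_Q\Big\{\mathbb E_Q R-\frac T{80}\|Q-P\|\Big\},\tag{2}$$
where $Q$ ranges over preference matrices and $R$ is measured against $Q$.

An algorithm that ignores its data and plays a winner of $P$ has $\bar R_T\le T\|Q-P\|$. Definition (2) forgives a small fixed fraction of this cost of not learning. We show in §5.5 that, for uniformly good algorithms, only matrices very close to $P$ matter in (2).

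## 3. The Algorithm

Our algorithm, PACE, keeps a vector $X$ of masses and draws both actions from its normalization $x$. An exponential-weights rule proposes a direction $p$, and a small multiple of $p$ is added to $X$. The multiple is smaller when $p$ is hard to evaluate using samples from $x$.

**Algorithm 1: Paced Sparring (PACE)**

*Input:* horizon $T$ and failure probability $\delta\in(0,1)$. Put $L=\ln\big(4(K+T)^2/\delta\big)$.

*Initialize:* $X_k=1$ and $D_k=\hat G_k=0$ for all $k$; $\Lambda=K$; $H=0$.

*In each round:*

1. Set $A=\sum_kX_k$ and $x=X/A$. An action with $x_k>1/2$ is the *leader*. All other actions are *followers*.
2. Set $B_k=\Lambda+D_k$, $\ \eta_k=L/B_k$ and $\ S_k=\hat G_k+3D_k-14\Lambda+H/16$.
3. Set $\pi_k=e^{\eta_kS_k}/X_k$, $\ W=\sum_k\eta_k\pi_k$ and $\ p_k=\eta_k\pi_k/W$.
4. Set $\chi=\sum_kp_k^2/x_k$, $\ a=1/\big(256L(L+\chi)\big)$ and $\ u=ap$.
5. Set $b_k=a/\sqrt{X_k}$ for followers and $b_k=0$ for the leader. Set
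$$\ell=\sum_kp_kb_k,\qquad h=\sum_k\frac{p_ku_k}{\eta_kX_k}.$$
6. Draw $I,J$ independently from $x$ and observe the outcome $o$ of their duel.
7. Set $\tilde g_k=\mathbf 1\{I=k\ne J\}\,o\,u_J/(x_Ix_J)$. Let $\hat g_k$ be $\tilde g_k$ clipped to $[-1/\eta_k,1/\eta_k]$.
8. Add $u,b,\hat g,\ell,h$ to $X,D,\hat G,\Lambda,H$, respectively.

Throughout, constants in $O(\cdot)$ are universal. We have not tried to optimize them.

**Theorem 1** *Let $P$ be any preference matrix and let $\beta=2\cdot10^4L^{3/2}$. With probability at least $1-\delta$, PACE satisfies*
$$\operatorname{gap}_P(x_t)\le\frac{\beta\,\Phi(x_t)}{\sqrt t}\le\frac{4\beta^2\,\Gamma_t(P)}t\qquad\text{for all }t\le T,\tag{3}$$
*and both $R_T$ and $\bar R_T$ are $O(L^4\,\Gamma_T(P))$.*

**Theorem 2** *There is a universal $c>0$ such that the following holds. Let $\|P\|\le1/2$, let $T\ge K$, and let $R$ be either regret.*

*(a) Every algorithm, even one designed for $P$, has $\operatorname{Loc}(P)\ge c\,\Gamma_T(P)$.*

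*(b) Suppose an algorithm reports a number $\hat R\ge0$ with $\Pr_Q(R\le\hat R)\ge0.9$ for every $Q$. Then $\mathbb E_P[\hat R+R]\ge c\,\Gamma_T(P)$.*

*(c) PACE with $\delta=1/(10T)$ has $\operatorname{Loc}(P)=O(\ln^8T)\,\Gamma_T(P)$.*

The learner can compute the middle term of (3). Summing it, and truncating the sum at $T$, gives a certificate for $\bar R_T$ that matches (b) up to logarithmic factors.

**Corollary 3** *Let $w$ be any von Neumann winner and put $\Delta_k=(w^\top P)_k$. If a set $U$ contains every $k$ with $\Delta_k=0$, then*
$$\Gamma_T(P)\le2\sqrt{(|U|-1)T}+\sum_{k\notin U}\frac1{\Delta_k}.$$
*In particular, if the winner is unique with support size $s$, then with high probability PACE has regret $\tilde O\big(\sqrt{(s-1)T}+\sum_{k\notin\operatorname{supp}w}1/\Delta_k\big)$.*

## 4. Our Techniques

This section is informal. The proofs are in §5.

### 4.1. An Initial Idea

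Suppose the learner plays $x$ for $T$ rounds. It then knows $(Px)_k$ to within about $\sqrt{(1-x_k)/(Tx_k)}$. The numbers $(Px)_k$ average to zero under $x$, so their upper confidence limits average to about $\Phi(x)/\sqrt T$. The learner cannot certify a smaller gap than this, which is the reason for the lower bound.

Now suppose a learner keeps its gap of order $\Phi(x)/\sqrt T$ at all times. It can then have a large gap only by playing a lottery that is both widely spread and nearly unbeatable. Program (1) measures the extent to which such lotteries exist. This argument never identifies the support of the winner, so no condition number appears.

### 4.2. Devising the Algorithm

Three obstacles stand between this idea and a proof.

First, different actions are estimated with very different accuracy. We give action $k$ its own error scale $B_k$, its own learning rate, and a bonus $D_k$ that covers its error. Skew-symmetry cancels the first-order change of the total weight. What remains is the cost $\Lambda$ of the bonuses, which is at most $3\sqrt A\,\Phi(x)$.

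Second, the proposal $p$ may be a bad lottery, so we evaluate it without playing it. This multiplies the variance by $\chi$, and we shorten the step to compensate. The danger is that the algorithm stalls. The factor $1/X_k$ in the weights prevents this: a large $\chi$ makes the total weight fall. The algorithm records the fall in $H$ and returns part of it to the scores. Since gaps cannot be negative, $H$ must stay of order $\Lambda$.

Third, logarithmic regret near a Condorcet winner requires that the leader receive no bonus. We discard duels of an action with itself, and charge the leader's remaining variance to $H$.

### 4.3. Related Work

The closest work is that of Ito et al. (2025), who analyze two copies of Tsallis-INF (Zimmert and Seldin, 2021). They bound pseudo-regret, in which the maximum is outside the expectation, by a sum of square roots of the played probabilities. They then apply a self-bounding argument. The first inequality of (3) is a per-round, high-probability counterpart of their bound, and our second inequality is also a self-bounding step.

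Their final bounds refer to exact equilibria, through gaps or through a sharpness constant. Their lower bound and their last-iterate result concern pure equilibria. Their dynamics are uncoupled and robust to adversaries, which we do not claim for PACE.

Hait et al. (2026) and Zhang (2026) prove per-round guarantees with observed actions. The worst-case rate $\sqrt{K/t}\,L^{3/2}$ implied by (3) is due to Zhang. We claim no priority for averaging or pacing as a way to reach it; our contribution is the dependence on the instance.

Abe et al. (2026) study the cumulative duality gap of Thompson sampling. They give a minimax lower bound over fully mixed games and a logarithmic one for certain games with a pure equilibrium. Maiti et al. (2023) study instance-dependent sample complexity in $n\times2$ games. If a Condorcet winner is promised, Komiyama et al. (2015) give the exact asymptotic regret. Our lower bound does not grant the learner that promise.

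Several of our tools are borrowed:

- The cancellation by skew-symmetry is from Grigoriadis and Khachiyan (1995).
- Weights proportional to $\eta_k\pi_k$, with individually decreasing rates, follow Gaillard et al. (2014).
- Optimistic scores are from Auer et al. (2002), and truncated estimates appear in Bubeck et al. (2013).
- Playing the running average of a virtual learner appears in Cutkosky (2019) and Cai et al. (2025).
- Changing one action at a time in a lower bound goes back to Lai and Robbins (1985).

## 5. Analysis

### 5.1. Notation

Unmarked variables have their values in the current round, before step 8. A prime denotes the value in the next round, and $\mathbb E_t$ is expectation given the past. Only $\hat G'$, among the five updated quantities, depends on the current duel.

Put $g_k=\mathbb E_t\tilde g_k$ and $v_k=\mathbb E_t\tilde g_k^2$, and let $G_k$ be the sum of $g_k$ over earlier rounds. We have $g=Pu$, and hence
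$$\sum_kp_kg_k=0.\tag{4}$$
Note that $L\ge3$, that $a\le\epsilon_0:=1/(256L^2)<0.001$, and that $a\chi\le1/(256L)$.

### 5.2. Facts about the Complexity

For any action $k_0$ we have $\sqrt{1-x_{k_0}}\le\sum_{k\ne k_0}\sqrt{x_k}$. Therefore
$$\Phi(x)\le2\sum_{k\ne k_0}\sqrt{x_k}.\tag{5}$$

**Lemma 4** *$\Gamma_T(P)$ is nondecreasing in $T$, and $\Gamma_T(P)/\sqrt T$ is nonincreasing. For $T\ge1$ we have $1/4\le\Gamma_T(P)\le\sqrt{KT}$. For $\lambda\ge1$,*
$$\Gamma_T(Q)\le\lambda\Gamma_T(P)+T\|Q-P\|/\lambda.\tag{6}$$

**Proof** Let $w$ be a winner, let $\theta\in(0,1]$, and put $z=\theta x+(1-\theta)w$. By convexity, $\operatorname{gap}(z)\le\theta\operatorname{gap}(x)$. By concavity of $r(1-r)$, we have $\Phi(z)\ge\sqrt\theta\,\Phi(x)$. Thus $\Gamma_{T/\theta}\ge\Gamma_T$. The second claim holds because $\Gamma_T/\sqrt T=\max_x\{\Phi(x)-\sqrt T\operatorname{gap}(x)\}$.

The uniform lottery gives $\Gamma_{1/4}\ge1/4$, and $\Phi\le\sqrt K$ gives the upper bound. Finally, gaps under $P$ and $Q$ differ by at most $\|Q-P\|$, so
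$$\Gamma_T(Q)\le\lambda\Gamma_{T/\lambda^2}(Q)\le\lambda\Gamma_{T/\lambda^2}(P)+T\|Q-P\|/\lambda.$$
Monotonicity gives (6). ∎

The next lemma expresses $\Gamma_T$ as a sum of inverse gaps.

**Lemma 5** *Let $\Gamma^*$ be the infimum of*
$$T\epsilon+\sum_{k\ne k_0}\frac1{\epsilon-(Py)_k}$$
*over lotteries $y$, numbers $\epsilon\ge\operatorname{gap}_P(y)$ and actions $k_0$, with $1/0=\infty$. Then $\Gamma_T(P)\le\Gamma^*\le13\,\Gamma_T(P)$.*

**Proof** Put $\sigma_k=\epsilon-(Py)_k\ge0$. For every lottery $x$,
$$\sum_kx_k\sigma_k=\epsilon+y^\top Px\le\epsilon+\operatorname{gap}(x).$$
Together with (5), this gives
$$\sqrt T\Phi(x)-T\operatorname{gap}(x)\le T\epsilon+\sum_{k\ne k_0}\big(2\sqrt{Tx_k}-Tx_k\sigma_k\big)\le T\epsilon+\sum_{k\ne k_0}\frac1{\sigma_k}.\tag{7}$$

For the other direction, write $\Gamma=\Gamma_T(P)$ and $\phi(r)=\sqrt{r(1-r)}$. The function $\sqrt T\Phi(x)+Tx^\top Py$ is concave in $x$ and linear in $y$. It has a saddle point $(x,y)$ of value $\Gamma$, and $x$ attains the maximum in (1).

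Since $\phi$ has infinite slope at its endpoints, $x$ has full support. Hence $\sqrt T\phi'(x_k)+T(Py)_k$ equals a constant $\nu$ for all $k$. Averaging under $x$ gives
$$\Gamma-\nu=\sqrt T\sum_j\big(\phi(x_j)-x_j\phi'(x_j)\big)=\sqrt T\sum_j\frac{x_j}{2\phi(x_j)}.$$
Take $\epsilon=\Gamma/T$. Keeping only the term $j=k$,
$$T\sigma_k=\Gamma-\nu+\sqrt T\phi'(x_k)\ge\sqrt T\,\frac{1-x_k}{2\phi(x_k)}>0.$$
Let $k_0$ maximize $x_k$. The other coordinates are at most $1/2$, so $\sum_{k\ne k_0}1/\sigma_k\le4\sqrt T\Phi(x)$. Also $\Gamma\ge\Gamma_{T/4}\ge(\sqrt T\Phi(x)+\Gamma)/4$, so $\sqrt T\Phi(x)\le3\Gamma$. ∎

**Proof of Corollary 3** We have $\operatorname{gap}(x)\ge w^\top Px=\sum_k\Delta_kx_k$. The set $U$ contains the support of $w$, so we may apply (5) with $k_0\in U$. The other actions of $U$ contribute at most $2\sqrt{(|U|-1)T}$ to (1). Each remaining action contributes at most $2\sqrt{Tx_k}-T\Delta_kx_k\le1/\Delta_k$.

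For a unique winner, strict complementarity says that $\Delta_k>0$ off the support (Balsubramani et al., 2016, §5.2). The regret bound then follows from Theorem 1. ∎

**Example 6** This example elaborates one in §4.3 of Balsubramani et al. Let $K\ge3$, $T\ge K^2$ and $\gamma=(KT)^{-1/3}$. Set $P_{12}=\gamma$. For $k\ge3$, set $P_{1k}=1/T$ and $P_{2k}=1/2$, and let these actions tie with one another.

Action 1 is the unique winner, and $K-2$ of the gaps equal $1/T$. The lottery $(1-\gamma)e_1+\gamma e_3$ has gap $\gamma/T$ at $\ell_1$ distance $2\gamma$ from the winner. So the sharpness constant of Ito et al. is also at most $1/T$. The instance-dependent terms in both papers are therefore $\Omega(T)$.

On the other hand, a lottery of gap $r$ has $x_2\le r/\gamma$ and $\sum_{k\ge3}x_k\le2(r+\gamma)$. By (5),
$$\Gamma_T\le\sqrt{8KT\gamma}+\max_{r\ge0}\Big\{2\sqrt{Tr}\,\big(\gamma^{-1/2}+\sqrt{2K}\big)-Tr\Big\}=O\big((KT)^{1/3}\big).$$

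### 5.3. The Error Scales

**Lemma 7** *In every round:*

*(a) $K\le\Lambda\le B_k\le3A$ for all $k$.*

*(b) $B_k\ge A/(2\sqrt{X_k})$ for every follower $k$.*

*(c) If there is a leader, then $\sqrt{X_j}\le\Lambda$ for every follower $j$.*

*(d) $\Lambda\le3\sqrt A\,\Phi(x)$.*

**Proof** (a) Initially $\Lambda=B_k=A=K$. In each round $A$ grows by $a$, while $B_k$ grows by $\ell+b_k\le3a$.

(b) We show that $B_k\ge(A-X_k)/\sqrt{X_k}$ for all $k$. This holds initially. In one round the right side grows by at most $\sum_{j\ne k}u_j/\sqrt{X_k}$. For a follower, this is at most $b_k$. For the leader it is at most $\ell$, because every other $j$ is a follower with $X_j\le X_k$. The claim follows, since followers have $A-X_k\ge A/2$.

(c) Let $Z=A-\max_kX_k$. We show that $\Lambda\ge\sqrt Z$, which holds initially. If $k_0$ attains the maximum, every $j\ne k_0$ is a follower with $X_j\le Z$. Hence
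$$\sqrt{Z'}-\sqrt Z\le\sum_{j\ne k_0}\frac{u_j}{2\sqrt Z}\le\ell.$$

(d) Put $Y_k=\min(X_k,A-X_k)$. This is nondecreasing in time, and $1\le Y_k\le2Ax_k(1-x_k)$. Action $k$ contributes 1 to $\Lambda$ initially. In each round in which it is a follower, it contributes
$$\frac{u_k}{\sqrt{X_k}}\le2.01\Big(\sqrt{X_k'}-\sqrt{X_k}\Big).$$
Telescope through the last earlier round in which $k$ was a follower. In that round $X_k=Y_k$ and $X_k'\le1.001X_k$. So the total contribution of $k$ is at most $2.02\sqrt{Y_k}$, evaluated in the current round. Sum over $k$ and use $2.02\sqrt2<3$. ∎

The definition of $h$ can be rewritten as
$$h=\frac1{aL}\sum_j\frac{B_ju_j^2}{X_j}=\frac aL\sum_j\frac{p_j^2}{x_j}\cdot\frac{B_j}A.$$
Lemma 7(a) then gives
$$\frac{a\chi\Lambda}{LA}\le h\le\frac{3a\chi}L\le3\epsilon_0.\tag{8}$$

**Lemma 8** *For every action $k$, we have $\eta_kv_k\le b_k+h/32$.*

**Proof** We have $v_k=x_k^{-1}\sum_{j\ne k}u_j^2/x_j$. With room to spare,
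$$v_k\le\frac{4a^2\chi}{x_k}\ \text{ for a follower},\qquad v_k\le4\sum_{j\text{ follower}}\frac{u_j^2}{x_j}\ \text{ for a leader}.\tag{9}$$
For a follower, Lemma 7(b) gives
$$\eta_kv_k\le\frac{2L\sqrt{X_k}}A\cdot\frac{4a}{256L}\cdot\frac A{X_k}\le b_k.$$
For a leader, we have $\eta_k\le L/\Lambda$. By Lemma 7(b,c), every follower $j$ satisfies $A\le2B_j\Lambda$. Thus
$$\eta_kv_k\le\frac{4L}\Lambda\sum_{j\text{ follower}}\frac{Au_j^2}{X_j}\le8L\sum_j\frac{B_ju_j^2}{X_j}=8aL^2h\le\frac h{32}.\qquad∎$$

### 5.4. Tying the Gap to the Spread

We use two potentials. The first controls the scores, and the second controls the estimation errors:
$$\Psi=\sum_k\pi_k,\qquad \Xi=\sum_k\exp\!\Big(\eta_k\big(G_k-\hat G_k-D_k-H/32\big)\Big).$$

**Lemma 9** *$\mathbb E_t\Psi'\le\Psi+1$ and $\mathbb E_t\Xi'\le\Xi+1$.*

**Proof** *Changing the rates.* For $z>0$ and $\theta\in(0,1]$ we have $z^\theta\le z+1-\theta$. Since $X_k'\ge1$, replacing each $\eta_k$ by $\eta_k'$ raises either potential by at most
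$$\sum_k\Big(1-\frac{\eta_k'}{\eta_k}\Big)=\sum_k\frac{\ell+b_k}{B_k'}\le3a\le1.$$
It therefore suffices to show that neither potential grows in expectation when the rates are held fixed.

*The second potential.* If $\hat z$ is a real number $z$ clipped to $[-1,1]$, then $e^{\hat z}\le1+z+z^2$. Hence
$$\mathbb E_te^{\pm\eta_k\hat g_k}\le1\pm\eta_kg_k+\eta_k^2v_k.\tag{10}$$
It follows that $\mathbb E_te^{\eta_k(g_k-\hat g_k)}\le e^{\eta_k^2v_k}$. By Lemma 8, the growth of $D_k+H/32$ cancels this factor.

*The first potential.* Put
$$F=1+\eta_kg_k+\eta_k^2v_k,\quad \alpha=\eta_k(3b_k+h/16),\quad \alpha_-=14\eta_k\ell,\quad r=u_k/X_k.$$
By (10), in expectation $\pi_k$ is multiplied by at most $Fe^{\alpha-\alpha_-}/(1+r)$.

We have $b_k,r\le\epsilon_0$, $\ |g_k|,\ell\le2\epsilon_0$ and $h\le3\epsilon_0$. Also $\eta_k\le L/2$, so $\eta_k\epsilon_0\le1/1500$. Together with Lemma 8, these show that $|F-1|,\alpha,\alpha_-,r$ all lie in $[0,1/20]$. On that box, the derivative of the multiplier in $\alpha$ is at most 2, and its derivatives in $\alpha_-$ and $r$ are at most $-1/2$. The multiplier is therefore at most
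$$F+2\alpha-(\alpha_-+r)/2.$$
Now sum over $k$, using $\eta_k\pi_k=Wp_k$ and $\sum_k\pi_ku_k/X_k=Wh$. By (4) and Lemma 8, the expected change is at most
$$W\Big[\Big(\ell+\frac h{32}\Big)+\Big(6\ell+\frac h8\Big)-7\ell-\frac h2\Big]\le0.\tag{11}$$
∎

**Lemma 10** *With probability at least $1-\delta/2$, in every round $t\le T$,*
$$A\operatorname{gap}_P(x)+H/32\le17\Lambda.\tag{12}$$

**Proof** Both potentials start at $K$ or less. By Lemma 9, adding $T-t$ to either one gives a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta/2$ both stay below $4(K+T)/\delta$.

Since $X_k\le K+T$, the exponent in every term of either potential is then at most $L=\eta_kB_k$. That is,
$$\hat G_k+3D_k-14\Lambda+H/16\le B_k,\qquad G_k-\hat G_k-D_k-H/32\le B_k.$$
Adding these, and using $B_k=\Lambda+D_k$, gives $G_k+H/32\le16\Lambda$. Finally,
$$A(Px)_k=(P\mathbf 1)_k+G_k\le\Lambda+G_k.\qquad∎$$

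It remains to show that the short steps do not stall the algorithm.

**Lemma 11** *On the event of Lemma 10, we have $t\le375^2L^3A_t$ for all $t\le T$.*

**Proof** Gaps are nonnegative, so (12) gives $H_\tau\le544\Lambda_\tau$. Since $h_\tau\le1$ and $\Lambda_\tau\ge2$, we get $1+H_{\tau+1}\le545\Lambda_\tau$. By (8),
$$\sum_{\tau<t}a_\tau\chi_\tau\le LA_t\sum_{\tau<t}\frac{h_\tau}{\Lambda_\tau}\le545LA_t\sum_{\tau<t}\frac{h_\tau}{1+H_{\tau+1}}\le545LA_t\ln(1+H_t).$$
The logarithm is at most $\ln t\le L$. By the definition of the step,
$$t-1=256L\sum_{\tau<t}a_\tau(L+\chi_\tau)\le256L^2A_t+256\cdot545\,L^3A_t.$$
The claim follows from $L\ge3$. ∎

**Proof of Theorem 1** On the event of Lemma 10, Lemmas 7(d) and 11 give
$$\operatorname{gap}(x_t)\le\frac{51\,\Phi(x_t)}{\sqrt{A_t}}\le\frac{\beta\,\Phi(x_t)}{\sqrt t}.$$
Put $t'=t/(4\beta^2)$. Then
$$\frac{\beta\Phi(x_t)}{\sqrt t}\le\frac{2\beta\Phi(x_t)}{\sqrt t}-\operatorname{gap}(x_t)\le\frac{\Gamma_{t'}}{t'}\le\frac{4\beta^2\Gamma_t}t.$$
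This proves (3). Summing over $t$ gives $\bar R_T\le4\beta^2(1+\ln T)\Gamma_T=O(L^4\Gamma_T)$.

For $R_T$, fix $k$ and consider the martingale differences $(P_{kI_t}+P_{kJ_t})/2-(Px_t)_k$. They are at most 2. Their conditional variances are
$$\tfrac14\mathbb E_t(P_{kI_t}-P_{kJ_t})^2\le\sum_jx_{tj}(1-x_{tj})\le\Phi(x_t)^2.$$
When (3) holds, these sum to at most $V=16\beta^2\Gamma_T^2(1+\ln T)$.

By Freedman's (1975) inequality, the probability that the martingale exceeds $\sqrt{2VL}+4L/3$ while its variances sum to at most $V$ is at most $e^{-L}$. We take a union bound over $k$, noting that $Ke^{-L}\le\delta/2$. Since $\Gamma_T\ge1/4$, we obtain $R_T\le\bar R_T+O(L^{5/2}\Gamma_T)$. ∎

### 5.5. The Lower Bound

For the regret $R_T$, let $z$ be the empirical distribution of the $2T$ actions played. For $\bar R_T$, let $z=T^{-1}\sum_tx_t$. In both cases $T\operatorname{gap}(z)\le R$, and action $k$ takes part in at most $2T\,\mathbb Ez_k$ duels in expectation.

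**Proof of Theorem 2** We first prove a statement that contains both (a) and (b).

*Claim.* Suppose an algorithm reports $\hat\rho\ge0$ such that
$$\Pr_Q\big(\operatorname{gap}_Q(z)\le\hat\rho+\|Q-P\|/8\big)\ge0.9\quad\text{for every }Q.\tag{13}$$
Put $\rho=\mathbb E_P[\hat\rho+\operatorname{gap}_P(z)]$. Then $\Gamma_T(P)\le(1+1200^2)\,T\rho$.

Let $y=\mathbb E_Pz$. We distinguish two cases.

*Case 1: $Ty_k<1/25$ for some $k$.* Under $P$, action $k$ is played with probability at most $0.08$. Obtain $Q$ from $P$ by making $k$ beat every other action surely. Then $\|Q-P\|\le3/2$, and the two laws of the history are within $0.08$ in total variation.

By Markov's inequality, $\Pr_P(z_k>1/4)\le0.16$. So with $P$-probability at least $1/2$, both $z_k\le1/4$ and the event in (13) hold. In that case $\operatorname{gap}_Q(z)\ge3/4$, which forces $\hat\rho\ge1/2$. Hence $\rho\ge1/4$, while $\Gamma_T\le\sqrt{KT}\le T$.

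*Case 2: $Ty_k\ge1/25$ for all $k$.* Define
$$\sigma_k=\rho-(Py)_k=\mathbb E_P\big[\hat\rho+\operatorname{gap}_P(z)-(Pz)_k\big].$$
The integrand is nonnegative, and $\sum_ky_k\sigma_k=\rho$.

Let $k_0$ maximize $y_k$, and fix $k\ne k_0$. Put $\theta=1/(20\sqrt{Ty_k})\le1/4$ and
$$Q=P+\theta\,(e_k\mathbf 1^\top-\mathbf 1e_k^\top).$$
Only duels involving $k$ change, and $\|Q\|\le3/4$. The KL divergence between $\pm1$ variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. By the chain rule, the divergence between the laws of the history under $P$ and $Q$ is at most $2Ty_k\cdot16\theta^2/7$. By Pinsker's inequality, their total variation distance is less than $0.1$.

Since $y_k\le1/2$, we have $\Pr_P(z_k\ge3/4)\le2/3$. So with $P$-probability at least $0.8-2/3=2/15$, both $z_k<3/4$ and the event in (13) hold. In that case
$$(Pz)_k+\theta/4\le(Qz)_k\le\hat\rho+\theta/8,$$
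so the integrand defining $\sigma_k$ is at least $\theta/8$. Thus $\sigma_k\ge\theta/60$, or equivalently $1/\sigma_k\le1200^2\,Ty_k\sigma_k$.

Summing gives $\sum_{k\ne k_0}1/\sigma_k\le1200^2T\rho$. Lemma 5 with $\epsilon=\rho$ now proves the claim.

*Parts (a) and (b).* For (b), take $\hat\rho=\hat R/T$. For (a), let $\rho_0=\operatorname{Loc}(P)/T\ge0$. Then $\mathbb E_Q\operatorname{gap}_Q(z)\le\rho_0+\|Q-P\|/80$ for every $Q$. Markov's inequality gives (13) with the constant $\hat\rho=10\rho_0$, and then $\rho\le11\rho_0$.

*Part (c).* Suppose an algorithm has $\mathbb E_QR\le\kappa\Gamma_T(Q)$ for all $Q$, where $\kappa\ge1$. By (6) with $\lambda=160\kappa$,
$$\mathbb E_QR-\frac T{80}\|Q-P\|\le160\kappa^2\Gamma_T(P)-\frac T{160}\|Q-P\|.\tag{14}$$
For PACE we may take $\kappa=O(\ln^4T)$, by Theorem 1 and the bounds $R\le T$ and $\Gamma_T\ge1/4$. ∎

Inequality (14) also shows how local the lower bound is. For any such algorithm, a matrix witnessing (a) lies within $O(\kappa^2\Gamma_T(P)/T)$ of $P$ in every entry.

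### 5.6. General Zero-sum Games

Let $M\in[-1,1]^{m\times n}$ with $m,n\ge2$, and put $K=m+n$. In each round a row $I$ and a column $J$ are played. Both are observed, together with a $\pm1$ outcome of mean $M_{IJ}$. Put
$$P=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix}.$$
A lottery $x$ now has two blocks, a distribution on rows and a distribution on columns. Its gap is the duality gap
$$\operatorname{gap}_P(x)=\max_{\text{rows }i}(Px)_i+\max_{\text{columns }j}(Px)_j.$$
Let $x_t$ consist of the two marginals in round $t$. Define $\Phi$, $\Gamma_T$ and $\bar R_T$ by the same formulas as before.

**Theorem 12** *For every such game, a variant of PACE satisfies (3) with $\beta=8\cdot10^4L^{3/2}$, with probability at least $1-\delta$. If $\|M\|\le1/2$ and $T\ge K$, then Theorem 2 holds for $\bar R_T$, with $Q$ ranging over $m\times n$ games.*

**Proof** We make four changes to the algorithm.

1. Initially $X_k=K/m$ for rows and $X_k=K/n$ for columns. The number $A$ is the common mass of the two blocks.
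2. If both blocks contain an action with $x_k>1/2$, these two actions $i^*,j^*$ are leaders. Otherwise all actions are followers.
3. In step 2, subtract $\nu$ from the row scores and add $\nu$ to the column scores, where $\nu$ minimizes $\Psi$. At the minimum, $\sum\eta_k\pi_k$ has the same value $W$ in both blocks. Thus $p_k=\eta_k\pi_k/W$ is a lottery.
4. Draw $I$ and $J$ independently from the two blocks. Set $\tilde g_I=ou_J/(x_Ix_J)$ and $\tilde g_J=-ou_I/(x_Ix_J)$, with all other coordinates zero. If $(I,J)=(i^*,j^*)$, also subtract $oa/(x_Ix_J)$ from every row coordinate and add it to every column coordinate.

Now $g$ differs from $Pu$ by opposite constants on the two blocks. So (4) holds, and $g_i+g_j=(Pu)_i+(Pu)_j$ for every row $i$ and column $j$. The bounds $|g_k|,\ell\le2a$ used in Lemma 9 also hold.

*Lemma 7.* The inductions in (b) and (c) apply within each block. The only new case is a follower $k$ with $x_k>1/2$. The other block then has no majority action, so $\Lambda\ge\sqrt{A/2}\ge A/(2\sqrt{X_k})$. This proves (b).

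For (d), such a follower satisfies $\sqrt{X_k}\le\sqrt A\le\sum_j\sqrt{Y_j}$, with the sum over the other block. An action can be in this case in its last round as a follower only if it held a majority in the round just completed. At most one action per block does so. Hence (d) holds with 6 in place of 3.

*Lemma 8.* It suffices to check (9). A follower has $v_k\le a^2\chi/x_k+4a^2\le3a^2\chi/x_k$, because $\chi\ge2$. For the row leader, let $\Sigma=\sum u_j^2/x_j$ over columns $j\ne j^*$. By Cauchy–Schwarz, $(a-u_{j^*})^2\le\Sigma/2$. Therefore
$$v_{i^*}\le2\Sigma+4(a-u_{j^*})^2\le4\Sigma.$$
The column leader is symmetric.

*Lemmas 9–11.* Hold $\nu$ fixed during a round; minimizing again can only lower $\Psi$. Since now $\sum_kp_k=2$, the bracket in (11) becomes
$$(\ell+h/16)+(6\ell+h/4)-14\ell-h/2\le0.$$
In Lemma 10, add the inequalities for one row and one column. The shifts cancel, leaving $A\operatorname{gap}(x)+H/16\le34\Lambda$. Lemma 11 is unchanged. Since $34\cdot6\cdot375\le8\cdot10^4$, the first inequality of (3) follows.

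Lemma 4 holds with $2\|Q-P\|$ in (6) and with the upper bound $\sqrt{2KT}$. The second inequality of (3), and Theorem 2(c), follow as before.

*The lower bound.* In Case 1, let $k$ beat every action of the other block surely. Then $\operatorname{gap}_Q(z)\ge(1-z_k)/2\ge3/8$ on the event considered there. Hence $\rho\ge3/32$.

In Case 2, let $s_k$ be the largest coordinate of $Pz$ in the block of $k$, minus $(Pz)_k$. Put $\sigma_k=\mathbb E_P[\hat\rho+s_k]$. Improving all payoffs of action $k$ by $\theta$ gives
$$\operatorname{gap}_Q(z)\ge\theta(1-z_k)-s_k.$$
So the earlier argument yields $\sigma_k\ge\theta/60$, except for one action of largest $y_k$ in each block. Moreover, every lottery $x$ satisfies
$$\sum_kx_k\sigma_k\le2\rho+y^\top Px\le2\rho+\operatorname{gap}_P(x),$$
and the middle expression equals $2\rho$ at $x=y$. Apply (5) in each block and repeat (7). This gives $\Gamma_T\le2(1+1200^2)T\rho$, from which (a) and (b) follow as before. ∎

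## 6. Conclusion

The difficulty of a dueling bandit problem is set by how widely a lottery can spread while remaining nearly unbeatable. Program (1) makes this precise at each horizon. The worst-case rate, logarithmic regret with a Condorcet winner, and the $\sqrt{sT}$ rate for sparse winners all follow from it, up to logarithmic factors.

Our upper and lower bounds differ by polylogarithmic factors, and we do not know how many of these are needed. The lower bound also requires noisy comparisons. When many duels are nearly deterministic, a smaller complexity that depends on their variances may be attainable.
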